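\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\n}[1]{\Vert #1\Vert}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\regret}{\mathrm{regret}}

\title{Accelerated Regret for Online Gradient Methods\\ Beyond Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Garber proved that Online Gradient Descent has logarithmic regret over a polytope when each loss is a strongly convex function of a linear image of the decision, and the linear maps share a row span in expectation. His regret bound and his step size are both inversely proportional to a Hoffman constant $\theta$, which can be arbitrarily small and is hard to compute. We give an algorithm that does not know $\theta$ and has regret $O(\log T/\sqrt{\theta})$, with the scale and conditioning of the data treated as constants. It uses linear memory and, in each round, one gradient, one additional matrix-vector product and at most one Euclidean projection. On an arbitrary convex and compact set, where Hoffman's bound may fail, it has dimension-free regret $O(T^{1/3})$. Both rates are optimal among deterministic algorithms that make a constant number of products per round. The additional product is also necessary: in high dimension, every deterministic algorithm that sees only the gradients at its own decisions has regret $\Omega(\log T/\theta)$.
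\end{abstract}

\section{Introduction}

\textit{Online Gradient Descent} (OGD) \cite{Zinkevich} is the standard method for large-scale online convex optimization. It stores a single vector, and its regret over $T$ rounds is $O(\sqrt T)$ for convex losses and $O(\log T)$ for strongly convex ones \cite{HAK}. Many losses of interest, such as those of linear and logistic regression, lie between these two classes. They have the form $g_t(C_tx)$, where $g_t$ is strongly convex but the matrix $C_t$ has a kernel. \textit{Online Newton Step} (ONS) \cite{HAK} has logarithmic regret on such losses, but its memory is quadratic in the dimension.

Garber \cite{Garber} showed that OGD itself has logarithmic regret on these losses, provided that the feasible set is a polytope and the matrices $\E[C_t^\top C_t]$ are comparable to one another. His proof replaces strong convexity by Hoffman's bound \cite{Hoffman}. This has three costs. The regret scales with the inverse of a Hoffman constant, which can be tiny even for perfectly conditioned data on the unit square. The step size requires knowing this constant. Finally, nothing is obtained for sets as simple as the Euclidean ball. To our knowledge, this result is still the best guarantee in its setting for a method with linear memory. We therefore ask:
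\begin{center}
\textit{How much of the dependence on Hoffman's constant is unavoidable\\ for an algorithm whose rounds cost about as much as those of OGD?}
\end{center}

We determine this dependence for deterministic algorithms. Let $\theta$ be the Hoffman constant of the orthogonal projector onto the common row span. With one additional product by $C_t^\top C_t$ per round, the factor $1/\theta$ can be replaced by $1/\sqrt\theta$, without knowing $\theta$ or the row span. On every convex and compact set the same method has regret $O(T^{1/3})$, whereas the best dimension-free bound we know of is $O(\sqrt T)$. We prove matching lower bounds for both rates. We also prove that without the additional product the factor $1/\theta$ cannot be improved, so no tuning of OGD gives our result.

Our algorithm tracks the leader of a sequence of quadratic surrogates, as in Follow-the-Approximate-Leader \cite{HAK}, by projected momentum steps. The usual choice of momentum depends on $\theta$. Instead, we shorten the momentum vector by a prescribed \textit{length} at each step. This rule is known in offline optimization as \textit{dry friction} \cite{BC,AA}. The main technical observation is that friction of the same order as the drift of the surrogates gives the accelerated rate for every $\theta$ at once.

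Square-root improvements are known in several neighboring problems. Offline, they hold under quadratic growth for restarted methods \cite{NNG} and for heavy-ball momentum \cite{ADLR}. Madden, Becker and Dall'Anese \cite{MBD} obtain the optimal square-root dependence on the condition number for tracking the minimizers of smooth and strongly convex functions, with a restart period tuned to that number. Acceleration for time-varying objectives without strong convexity is studied in \cite{KMT}. Wan et al.\ \cite{Wan} prove upper and lower regret bounds with a square-root dependence on the spectral gap of a known network, in decentralized online optimization. In our problem the losses need not be smooth, the minimizers need not be unique, the growth constant is unknown, and the curvature is seen only through a stream of random matrices with changing distribution. For this last difficulty we use a randomized Kaczmarz iteration \cite{SV}. The idea of treating changing matrices as contractions towards one fixed projector, inside an accelerated method, appears in \cite{ADOM}.

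\section{Preliminaries}

We write $\n{\cdot}$ for the Euclidean norm and the spectral norm. For $M\succeq0$ we put $\n{z}_M=\sqrt{z^\top Mz}$. The set $\K\subset\R^d$ is convex and compact with diameter $D>0$, and $\Pi_\K$ is the Euclidean projection onto it. In formal statements, $O(\cdot)$ hides universal constants only.

\subsection{Convex optimization preliminaries}

A differentiable function $g$ is $\alpha$-strongly convex on a convex set if $g(x)-g(y)\le\nabla g(x)^\top(x-y)-\frac\alpha2\n{x-y}^2$ for all $x,y$ in that set. If $\psi$ is a convex quadratic with Hessian $A$ and $x^*$ minimizes $\psi$ over $\K$, then first-order optimality gives
\begin{equation}\label{eq:growth}
\psi(x)-\psi(x^*)\ge\tfrac12\n{x-x^*}_A^2\qquad\text{for all }x\in\K.
\end{equation}

\subsection{Online convex optimization preliminaries}

In round $t$ the learner plays $\hat x_t\in\K$, and then a loss $f_t(x)=g_t(C_tx)$ is revealed. We write $H_t=C_t^\top C_t$. The pair $(g_t,C_t)$ may be random, with a distribution that depends on the past. We write $\E_t$ for the expectation given the first $t-1$ rounds. As in \cite{Garber}, we bound
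\[
\regret_T=\max_{u\in\K}\E\Big[\sum_{t=1}^T\big(f_t(\hat x_t)-f_t(u)\big)\Big],
\]
which is the usual regret when the losses are deterministic.

\subsection{Hoffman's bound and the known regret of OGD}

\begin{definition}
A matrix $C$ is $\sigma$-Hoffman with respect to $\K$ if, for all $x,u\in\K$,
\[
\sigma\cdot\dist\big(x,\{u'\in\K:Cu'=Cu\}\big)^2\le\n{C(x-u)}^2.
\]
\end{definition}

If $\K$ is a polytope, every matrix is $\sigma$-Hoffman for some $\sigma>0$ \cite{Hoffman}. The main theorem of \cite{Garber} concerns a polytope and independent pairs $(g_t,C_t)$, where $g_t$ is Lipschitz and $\alpha$-strongly convex and $\E\n{\nabla f_t(x)}^2\le\bar G^2$ on $\K$. It assumes that $\E H_t\succeq\alpha_2\bar C^\top\bar C$ for all $t$, where $\bar C^\top\bar C=\frac1T\sum_t\E H_t$ and $\bar C$ is $\sigma$-Hoffman. It concludes that OGD with step size $1/(\alpha\alpha_2\sigma t)$ satisfies
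\begin{equation}\label{eq:garber}
\regret_T\le\frac{\alpha\alpha_2\sigma D^2}{2}+\frac{\bar G^2}{2\alpha\alpha_2\sigma}(1+\ln T).
\end{equation}

\section{Informal Statement of Results and Examples}

\subsection{Optimal dependence on Hoffman's constant}

Suppose that the rows of all $C_t$ lie in an unknown subspace $V$, and that $\E_tH_t$ is well conditioned on $V$. Let $P$ be the orthogonal projector onto $V$. Treating the scale and conditioning of the data as constants, the dimension-free rates for large $T$ are as follows.

\begin{center}
\begin{tabular}{lccc}
\hline
Setting & Previous bound & Theorem \ref{thm:main} & Theorem \ref{thm:lower}\\
\hline
$P$ is $\theta$-Hoffman & $O(\log T/\theta)$ & $O(\log T/\sqrt\theta)$ & $\Omega(\log T/\sqrt\theta)$\\
Arbitrary $\K$ & $O(\sqrt T)$ & $O(T^{1/3})$ & $\Omega(T^{1/3})$\\
$\theta$-Hoffman, gradients only & $O(\log T/\theta)$ & & $\Omega(\log T/\theta)$\\
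\hline
\end{tabular}
\end{center}

\subsection{Examples of feasible sets and loss functions}

\textbf{Polytopes:} The results cover the examples of \cite{Garber}, namely Lasso, logistic regression over $\ell_1$ or $\ell_\infty$ balls, and portfolio selection. In such problems $\theta$ can be small for purely geometric reasons. Take $\K=[0,1]^2$ and let $V$ be spanned by $(1,s)$ with $s>0$. No other point of $\K$ has the same projection as $u=(1,1)$, so the choice $x=(1,0)$ shows that $\theta\le s^2$.

\textbf{Curved sets:} Let $\K$ be the unit disc and $V$ the first coordinate axis. Taking $u=(1,0)$ and $x=(\cos\varphi,\sin\varphi)$ with $\varphi\to0$ shows that no positive $\theta$ exists. Thus \eqref{eq:garber} does not cover regression with low-rank features under an $\ell_2$ constraint. Our $O(T^{1/3})$ bound covers it, along with group-norm and trace-norm constraints.

\subsection{Connection with Online Newton Step}

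On bounded exp-concave problems ONS has regret $O(d\log T)$, with no Hoffman constant. It can now be run with Euclidean projections, but it still takes $O(d^2)$ time per round \cite{NONS}. Sketched versions store one vector per retained direction \cite{Luo}. Our algorithm stores a constant number of vectors, whatever the dimension of $V$. Since ONS uses only the gradients at its own decisions, the lower bound $\Omega(\log T/\theta)$ applies to it in high dimension.

\section{Accelerated Regret Without Strong Convexity}

We first state the conditions on the data. Concrete cases are worked out in Subsection \ref{sec:app}.

\begin{assumption}\label{ass}
There are a fixed subspace $V$ with orthogonal projector $P$, and numbers $\alpha,\mu,\bar G>0$, $\Gamma\in[0,\bar G]$ and $\kappa\ge1$, such that almost surely, for every $t$:
\begin{enumerate}
\item The rows of $C_t$ lie in $V$, and $g_t$ is differentiable and $\alpha$-strongly convex on $C_t\K$.
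\item $\E_t[H_t]\succeq\mu P$ and $\E_t[H_t/L_t]\succeq P/\kappa$, where $L_t>0$ is an upper bound on $\n{H_t}$ that is available once $C_t$ is revealed.
\item $\E_t\n{\nabla f_t(\hat x_t)}^2\le\bar G^2$ and $\n{\E_t\nabla f_t(\hat x_t)}\le\Gamma$.
\end{enumerate}
\end{assumption}

Every instance covered by \eqref{eq:garber} satisfies this assumption. Let $V$ be the row span of $\bar C$. For $z\perp V$ we have $\sum_t\E\n{C_tz}^2=0$, which gives item 1. Take $\Gamma=\bar G$, and let $\mu$ be $\alpha_2$ times the least positive eigenvalue of $\bar C^\top\bar C$. The matrices $\E[H_t/L_t]$ and $\E H_t$ have the same kernel, so a finite $\kappa$ exists. If $\n{C_t}^2\le L$ for all $t$, we may take $L_t=L$ and $\kappa=L/\mu$.

Algorithm \ref{alg} works in blocks of $N$ rounds and plays the point $x_k$ throughout block $k$. We set
\[
N=\lceil10\kappa\rceil,\qquad \Delta=\frac{\Gamma+\bar G/\sqrt N}{\alpha\mu},\qquad r=120\Delta,\qquad\lambda_k=1-\frac1k.
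\]
All sums over $j\le k$ can be maintained as running sums, so the memory is $O(d)$.

\begin{algorithm}[ht]
\caption{Online Gradient Method with Dry Friction}\label{alg}
\begin{algorithmic}[1]
\STATE input: a non-increasing sequence $\varepsilon_k\in[0,1]$
\STATE choose $x_0=x_1\in\K$ and set $w\gets0$
\FOR{$k=1,2,\dots$}
\STATE $v_k\gets x_k-x_{k-1}$, \quad $m_k\gets\big(\lambda_k-\frac{r}{k\n{v_k}}\big)_+v_k$ \ (zero if $v_k=0$), \quad $y_k\gets x_k+m_k$
\STATE $a_k\gets\frac1k\sum_{j\le k}(1-\varepsilon_j)(y_k-x_j)$, \quad $w\gets\lambda_kw$, \quad $h_k\gets0$
\FOR{each of the next $N$ rounds $t$}
\STATE play $\hat x_t=x_k$
\STATE $h_k\gets h_k+\nabla f_t(x_k)/(\alpha\mu N)$, \quad $w\gets w+H_t(a_k-w)/L_t$
\ENDFOR
\STATE $x_{k+1}\gets\Pi_\K\Big(y_k-\frac12\Big[w+\frac1k\sum_{j\le k}\big(h_j+\varepsilon_j(y_k-x_j)\big)\Big]\Big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Master Theorem]\label{thm:main}
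Suppose that Assumption \ref{ass} holds, and let $\Lambda=(\bar G^2+\kappa\Gamma^2)/(\alpha\mu)$. Algorithm \ref{alg} has the following guarantees for all $T\ge2$.
\begin{enumerate}
\item If $P$ is $\theta$-Hoffman with respect to $\K$ for some $\theta\in(0,1]$, then with $\varepsilon_k=0$,
\[
\regret_T=O\Big(\frac{\Lambda\ln T}{\sqrt\theta}\Big).
\]
\item For every convex and compact $\K$, with $\varepsilon_k=\min\{1,(\Delta^2/(D^2k))^{2/3}\}$,
\[
\regret_T=O\Big(\Lambda^{2/3}(\alpha\mu D^2T)^{1/3}+\Lambda\ln T\Big).
\]
\end{enumerate}
In neither case does the algorithm use $\theta$, $V$ or $T$.
\end{theorem}

The proof rests on four lemmas about a slightly more general recursion. Fix matrices $I\succeq M_1\succeq M_2\succeq\dots\succeq M\succeq0$, and let $\n{h}_*=\sup\{h^\top z:\n{z}_M\le1\}$. Given vectors $h_k,e_k$, and with $v_k,m_k,y_k$ as in Algorithm \ref{alg}, define
\begin{gather}
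\ell_k(x)=h_k^\top(x-x_k)+\tfrac12\n{x-x_k}_{M_k}^2,\qquad\phi_k=\frac1k\sum_{j\le k}\ell_j,\nonumber\\
x_{k+1}=\Pi_\K\big(y_k-\tfrac12(\nabla\phi_k(y_k)+e_k)\big).\label{eq:rec}
\end{gather}
Thus $\ell_k$ is a surrogate loss and $e_k$ is a gradient error. Put
\[
s_k=x_{k+1}-y_k,\qquad\beta_1=0,\qquad\beta_{k+1}=\n{e_k}_*+\n{s_k},\qquad Z_k=\n{m_k}_M+\lambda_k\beta_k.
\]
We write $\E^k$ for the expectation given everything before step $k$. In Lemmas \ref{lem:gap}--\ref{lem:track} we assume that $r=120\Delta>0$ and
\begin{equation}\label{eq:noise}
\E^k\n{h_k}_*^2\le\Delta^2,\qquad\E^k\n{e_k}_*^2\le10^{-4}Z_k^2.
\end{equation}
The \textit{gap} $\gamma_k$ and the \textit{energy} $W_k\ge0$ are defined by
\[
\gamma_k(x)=\sqrt{2\big(\phi_k(x)-\min\nolimits_\K\phi_k\big)},\qquad W_k^2=\gamma_{k-1}(x_k)^2+2\n{v_k}^2+\tfrac14\beta_k^2,
\]
with $\phi_0=\gamma_0=0$. Note that $W_1=0$, and that $W_k$ and $Z_k$ are determined before step $k$.

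The Hessian of $\phi_k$ is $\bar M_k=\frac1k\sum_{j\le k}M_j$, and $I\succeq\bar M_k\succeq M_k$. By \eqref{eq:growth} and the triangle inequality,
\begin{equation}\label{eq:two}
\n{x-x'}_M\le\n{x-x'}_{M_{k+1}}\le\gamma_k(x)+\gamma_k(x')\qquad(k\ge1,\ x,x'\in\K).
\end{equation}

\begin{lemma}[drift of the gap]\label{lem:gap}
For all $k\ge1$ and $x\in\K$,
\[
\gamma_k(x)\le\sqrt{\lambda_k}\,\gamma_{k-1}(x)+\frac{\n{h_k}_*+\n{x-x_k}_{M_k}}{k}.
\]
\end{lemma}

\begin{proof}
Call the two terms on the right $c$ and $\delta$. The vector $p=\nabla\ell_k(x)/k$ satisfies $|p^\top z|\le\delta\n{z}_{\bar M_k}$ for all $z$. The quadratic $\psi(u)=\phi_k(u)-p^\top u$ satisfies
\[
\psi(u)-\psi(x)=\lambda_k\big(\phi_{k-1}(u)-\phi_{k-1}(x)\big)+\tfrac1{2k}\n{u-x}_{M_k}^2\ge-c^2/2\qquad(u\in\K).
\]
Let $x'$ minimize $\psi$ over $\K$. By \eqref{eq:growth}, $\n{x-x'}_{\bar M_k}\le c$. For $u\in\K$ and $\rho=\n{u-x'}_{\bar M_k}$, a second use of \eqref{eq:growth} gives
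\[
\phi_k(x)-\phi_k(u)\le\frac{c^2}2-\frac{\rho^2}2+\delta(c+\rho)\le\frac{(c+\delta)^2}2.\qedhere
\]
\end{proof}

We next record the inequality for a single step. Optimality of the projection in \eqref{eq:rec} gives $\nabla\phi_k(y_k)^\top(x_{k+1}-u)\le(2s_k+e_k)^\top(u-x_{k+1})$ for $u\in\K$. Expanding $\phi_k$ around $y_k$ and using $M\preceq\bar M_k\preceq I$, we obtain
\begin{equation}\label{eq:step}
2\big(\phi_k(x_{k+1})-\phi_k(u)\big)\le4s_k^\top(u-x_{k+1})+\n{s_k}^2-\n{y_k-u}_M^2+2\n{e_k}_*\n{u-x_{k+1}}_M.
\end{equation}

The following lemma shows that friction keeps the length of the path small compared with the total energy, and that the energy varies slowly. It does not use Hoffman's bound.

\begin{lemma}[from friction to a short path]\label{lem:energy}
For all $k,n\ge1$, and every interval of integers $J$ with $\sum_{k\in J}1/k\le1$:
\begin{enumerate}
\item[(a)] $\E W_k\le2\Delta$ and $\E\n{e_k}_*\le\E W_k/40$.
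\item[(b)] $\E\sum_{k\le n}\n{v_k}\le\frac1{120}\E\sum_{k\le n}W_k+r(1+\ln n)$.
\item[(c)] $\E\sum_{k\in J}|W_{k+1}-W_k|\le10\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $u=x_k$ in \eqref{eq:step}. Since $v_{k+1}=m_k+s_k$, we have $-2s_k^\top v_{k+1}=\n{m_k}^2-\n{v_{k+1}}^2-\n{s_k}^2$. Hence
\[
\gamma_k(x_{k+1})^2+2\n{v_{k+1}}^2+\n{s_k}^2\le\gamma_k(x_k)^2+2\n{m_k}^2-\n{m_k}_M^2+2\n{e_k}_*(\n{m_k}_M+\n{s_k}).
\]
The last term is at most $\frac12\n{m_k}_M^2+\frac12\n{s_k}^2+4\n{e_k}_*^2$. Also $\frac14\beta_{k+1}^2\le\frac12\n{e_k}_*^2+\frac12\n{s_k}^2$. Therefore
\[
W_{k+1}^2\le\gamma_k(x_k)^2+R_k,\qquad R_k:=2\n{m_k}^2-\tfrac12\n{m_k}_M^2+\tfrac92\n{e_k}_*^2\ge0.
\]
Let $Y_k=(\lambda_k\gamma_{k-1}(x_k)^2+R_k)^{1/2}$ and $F_k=\lambda_k\n{v_k}^2-\n{m_k}^2\ge0$. By Cauchy--Schwarz,
\[
Z_k^2\le6\big(\tfrac12\n{m_k}_M^2+\tfrac14\lambda_k\beta_k^2\big)\le6W_k^2.
\]
Lemma \ref{lem:gap} at $x=x_k$, together with the first of these two inequalities, gives
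\begin{equation}\label{eq:energy}
W_{k+1}\le Y_k+\frac{\n{h_k}_*}k,\qquad Y_k^2\le\lambda_kW_k^2-2F_k-\tfrac16Z_k^2+\tfrac92\n{e_k}_*^2.
\end{equation}
By \eqref{eq:noise}, it follows that $\E^kY_k^2\le\lambda_kW_k^2-2F_k$.

(a) Minkowski's inequality gives $(k\E W_{k+1}^2)^{1/2}\le((k-1)\E W_k^2)^{1/2}+\Delta/\sqrt k$. Summing yields $\E W_{k+1}^2\le4\Delta^2$. Moreover, $\E^k\n{e_k}_*\le Z_k/100\le W_k/40$.

(b) Square the first inequality in \eqref{eq:energy} and apply Cauchy--Schwarz conditionally. This gives
\[
k\E W_{k+1}^2\le(k-1)\E W_k^2-2k\E F_k+2\Delta\E W_k+\Delta^2/k.
\]
Since $\n{m_k}=(\lambda_k\n{v_k}-r/k)_+\le\n{v_k}$, for $k\ge2$ we have
\[
kF_k\ge k\n{v_k}(\lambda_k\n{v_k}-\n{m_k})=\min\{(k-1)\n{v_k}^2,\ r\n{v_k}\}\ge r\n{v_k}-\frac{r^2}{2k}.
\]
The resulting bound also holds for $k=1$, because $v_1=0$. Summing over $k$ gives
\[
2r\,\E\sum_{k\le n}\n{v_k}\le2\Delta\,\E\sum_{k\le n}W_k+(r^2+\Delta^2)(1+\ln n),
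\]
which implies (b).

(c) Let $\iota_k=9\n{e_k}_*^2/(4W_k)$ and $\zeta_k=Z_k^2/(12W_k)$. If $W_k=0$, then $Z_k=\n{e_k}_*=0$ almost surely, and we set $\iota_k=\zeta_k=0$. By \eqref{eq:energy} and concavity of the square root,
\begin{equation}\label{eq:inc}
W_{k+1}-W_k\le\n{h_k}_*/k+\iota_k-\zeta_k.
\end{equation}
Here $\zeta_k\le W_k/2$ is integrable, and $2\E\iota_k\le\E\zeta_k$ by \eqref{eq:noise}. Let $j=\min J$. Summing \eqref{eq:inc} over $J$ gives $\E\sum_J\iota_k\le\E W_j+\Delta\le3\Delta$. By \eqref{eq:inc} again, the increases of $W$ over $J$ total at most $4\Delta$ in expectation. The decreases exceed the increases by at most $W_j$, so they total at most $6\Delta$ in expectation.
\end{proof}

We now bring in growth. Let $\theta_k\in(0,1]$ be a deterministic non-increasing sequence such that
\begin{equation}\label{eq:qg}
\dist(x,\arg\min\nolimits_\K\phi_k)\le\gamma_k(x)/\sqrt{\theta_k}\qquad(k\ge1,\ x\in\K).
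\end{equation}
The next lemma is a converse to Lemma \ref{lem:energy}(b). If the energy stays nearly constant for about $1/\sqrt{\theta_k}$ steps, then the average speed must be a constant fraction of it. The windows are used only in the analysis, which is why the algorithm does not need $\theta$.

\begin{lemma}[from quadratic growth to a long path]\label{lem:window}
Assume \eqref{eq:qg}. Let $\mathcal I=\{j,\dots,j+\tau-1\}$, where $64/\sqrt{\theta_{j-1}}\le\tau\le j$, and put
\[
\pi(\mathcal I)=\sum_{k\in\mathcal I}\Big(\frac{\n{h_k}_*+W_k+r}k+|W_{k+1}-W_k|\Big).
\]
Then, almost surely,
\[
\sum_{k\in\mathcal I}W_k\le10\tau\pi(\mathcal I)+30\sum_{k\in\mathcal I}\n{v_k}+8\sum_{k\in\mathcal I}\n{e_k}_*.
\]
\end{lemma}

\begin{proof}
Write $\pi=\pi(\mathcal I)$, $\theta=\theta_{j-1}$ and $\bar W=\max_{j\le k\le j+\tau}W_k$. If $\bar W\le10\pi$, the claim is immediate. So assume $\pi<\bar W/10$. Then $W_k\ge0.9\bar W$ for $j\le k\le j+\tau$.

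Let $u$ be the minimizer of $\phi_{j-1}$ over $\K$ that is nearest to $x_j$, and let $\nu=\sum_{k=j}^{j+\tau}\n{v_k}$. By \eqref{eq:qg} and the definition of $W_k$,
\[
\n{u-x_k}\le\rho:=\bar W/\sqrt\theta+\nu,\qquad\n{v_k}\le\bar W/\sqrt2\qquad(j\le k\le j+\tau).
\]
The point $u$ stays nearly optimal throughout the window. Indeed, $\gamma_{j-1}(u)=0$, and Lemma \ref{lem:gap} with \eqref{eq:two} gives
\[
\gamma_k(u)\le(1+1/k)\gamma_{k-1}(u)+(\n{h_k}_*+W_k)/k.
\]
Since $\prod_{k\in\mathcal I}(1+1/k)=(j+\tau)/j\le2$, we get $\gamma_k(u)\le2\pi\le0.2\bar W$ on $\mathcal I$. By \eqref{eq:two}, also $\n{u-x_{k+1}}_M\le1.2\bar W$.

Add $\gamma_k(u)^2+2\n{v_{k+1}}^2+\frac14\beta_{k+1}^2$ to both sides of \eqref{eq:step}. The left side becomes $W_{k+1}^2\ge0.81\bar W^2$. Using $\n{e_k}_*\le\beta_{k+1}\le2\bar W$, we obtain
\begin{equation}\label{eq:virial}
0.77\bar W^2\le4s_k^\top(u-x_{k+1})+\tfrac32\n{s_k}^2+2\n{v_{k+1}}^2+4\bar W\n{e_k}_*.
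\end{equation}
With $A_k=v_k^\top(u-x_k)$ we have the identity
\[
s_k^\top(u-x_{k+1})=A_{k+1}-A_k+v_k^\top v_{k+1}+(v_k-m_k)^\top(u-x_{k+1}).
\]
We bound the resulting terms as follows:
\begin{itemize}
\item $|A_j|+|A_{j+\tau}|\le\sqrt2\,\rho\bar W$.
\item $\sum_{\mathcal I}\n{v_k-m_k}\le\sum_{\mathcal I}(\n{v_k}+r)/k\le\pi\le0.1\bar W$.
\item Since $\n{s_k}\le\n{v_k}+\n{v_{k+1}}$, we have $4v_k^\top v_{k+1}+\frac32\n{s_k}^2+2\n{v_{k+1}}^2\le5\n{v_k}^2+7\n{v_{k+1}}^2$. The sum of this over $\mathcal I$ is at most $8.5\nu\bar W$.
\end{itemize}
Sum \eqref{eq:virial} over $\mathcal I$, divide by $\bar W$, and use $\nu\le\sum_{\mathcal I}\n{v_k}+\bar W/\sqrt2$. This gives
\[
0.77\tau\bar W\le6.1\rho+8.5\nu+4\sum_{\mathcal I}\n{e_k}_*\le\frac{16.5\bar W}{\sqrt\theta}+15\sum_{\mathcal I}\n{v_k}+4\sum_{\mathcal I}\n{e_k}_*.
\]
Since $16.5/\sqrt\theta\le0.27\tau$ and $\sum_{\mathcal I}W_k\le\tau\bar W$, the lemma follows.
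\end{proof}

\begin{lemma}[regret on the surrogates]\label{lem:track}
Under \eqref{eq:noise} and \eqref{eq:qg}, for every $n\ge1$,
\[
\E\max_{u\in\K}\sum_{k\le n}\big(\ell_k(x_k)-\ell_k(u)\big)=O\Big(\Delta^2\sum_{i=1}^{\lfloor\log_2n\rfloor+1}\theta_{2^i}^{-1/2}\Big).
\]
\end{lemma}

\begin{proof}
Let $S=\E\sum_{k\le n}W_k$, which is finite by Lemma \ref{lem:energy}(a). For $1\le i\le\lfloor\log_2n\rfloor+1$, let $J_i$ be the set of integers $k\le n$ in $[2^{i-1},2^i)$, and let $\tau_i=\lceil64\,\theta_{2^i}^{-1/2}\rceil$. By Lemma \ref{lem:energy}(a) and (c),
\[
\E\pi(J_i)\le\Delta+2\Delta+r+10\Delta=133\Delta.
\]
Cut $J_i$ into windows of length $\tau_i$ and fewer than $\tau_i$ remaining indices. A window that fits in $J_i$ has $\tau_i\le2^{i-1}$, so Lemma \ref{lem:window} applies to it. Each remaining index contributes at most $2\Delta$ to $S$. Using Lemma \ref{lem:energy}(a) and (b), we get
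\[
S\le1332\Delta\sum_i\tau_i+\frac S4+30r(1+\ln n)+\frac S5.
\]
Hence $S=O(\Delta\sum_i\tau_i)$.

It remains to apply the standard be-the-leader argument. Let $x_k^*$ minimize $\phi_k$ over $\K$, and let $\Phi_k=k\phi_k(x_k^*)$ with $\Phi_0=0$. By \eqref{eq:growth} and Lemma \ref{lem:gap},
\[
\Phi_k-\Phi_{k-1}\ge\ell_k(x_k^*)\ge-\n{h_k}_*\gamma_k(x_k)\ge-\n{h_k}_*\big(W_k+\n{h_k}_*/k\big).
\]
Since $\ell_k(x_k)=0$, the quantity to be bounded equals $-\E\Phi_n$. As $W_k$ is determined before step $k$, this is at most $\Delta S+\Delta^2(1+\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $M=P$ and $M_k=(1-\varepsilon_k)P+\varepsilon_kI$, so that $\n{\cdot}_*=\n{\cdot}$ on $V$. Let $w_k$ be the value of $w$ at the end of block $k$. Then Algorithm \ref{alg} is the recursion \eqref{eq:rec} with $e_k=w_k-Pa_k$. Both $h_k$ and $e_k$ lie in $V$.

We first check \eqref{eq:noise}. Split each gradient in block $k$ into its conditional mean and a martingale difference. This gives $(\E^k\n{h_k}^2)^{1/2}\le(N\Gamma+\sqrt N\bar G)/(\alpha\mu N)=\Delta$.

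For the error, note that $H_t=H_tP$. Hence round $t$ multiplies the vector $z=w-Pa_k\in V$ by $I-H_t/L_t$. Since $0\preceq H_t/L_t\preceq I$,
\[
\E_t\n{(I-H_t/L_t)z}^2\le\n z^2-z^\top\E_t[H_t/L_t]z\le(1-1/\kappa)\n z^2.
\]
As $(1-1/\kappa)^N\le e^{-10}<10^{-4}$, it suffices to show that $\n z\le Z_k$ before the first round of block $k$. For $k=1$ we have $z=0$. For $k\ge2$ we have $z=\lambda_ke_{k-1}-P(a_k-\lambda_ka_{k-1})$. Since $y_k-y_{k-1}=m_k+s_{k-1}$,
\[
a_k-\lambda_ka_{k-1}=\frac{\sum_{j\le k}(1-\varepsilon_j)}k\,m_k+\frac{\sum_{j<k}(1-\varepsilon_j)}k\,s_{k-1}.
\]
Thus $\n z\le\lambda_k\n{e_{k-1}}+\n{Pm_k}+\lambda_k\n{s_{k-1}}=Z_k$, and \eqref{eq:noise} holds.

We now pass from the surrogates to the losses. Fix $u\in\K$. For a round $t$ in block $k$, strong convexity and Assumption \ref{ass} give
\[
\E_t[f_t(x_k)-f_t(u)]\le\E_t[\nabla f_t(x_k)]^\top(x_k-u)-\frac{\alpha\mu}2\n{P(x_k-u)}^2.
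\]
So a complete block contributes at most $\alpha\mu N\,\E[-\ell_k(u)+\varepsilon_kD^2/2]$ to the regret. Because the gradients lie in $V$, the right side above is also at most $\Gamma^2/(2\alpha\mu)$. A final incomplete block therefore contributes $O(\Lambda)$, which settles the case $T<N$. Otherwise let $n=\lfloor T/N\rfloor$. Since $N\le11\kappa$, we have $\alpha\mu N\Delta^2\le22\Lambda$, and Lemma \ref{lem:track} yields
\begin{equation}\label{eq:final}
\regret_T=O\Big(\Lambda\sum_{i=1}^{\lfloor\log_2n\rfloor+1}\theta_{2^i}^{-1/2}+\alpha\mu ND^2\sum_{k\le n}\varepsilon_k\Big).
\end{equation}

In case 1, $\phi_k(x)$ depends only on $Px$. Hence every $u'\in\K$ with $Pu'=Px_k^*$ is a minimizer. Hoffman's bound and \eqref{eq:growth} then give \eqref{eq:qg} with $\theta_k=\theta$, and \eqref{eq:final} is the claimed bound.

In case 2, $\bar M_k\succeq\varepsilon_kI$, so \eqref{eq:qg} holds with $\theta_k=\varepsilon_k$. The first sum in \eqref{eq:final} is $O(\ln T+(D^2n/\Delta^2)^{1/3})$, and the second is $O((\Delta^2/D^2)^{2/3}n^{1/3})$. Recall that the coefficient of the first sum, before it is bounded by $22\Lambda$, is $\alpha\mu N\Delta^2$. Both polynomial terms are therefore of order
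\[
\alpha\mu N\Delta^{4/3}D^{2/3}n^{1/3}\le(22\Lambda)^{2/3}(\alpha\mu D^2T)^{1/3}.\qedhere
\]
\end{proof}

\subsection{Applications of Theorem \ref{thm:main}}\label{sec:app}

In this subsection we assume that $\n{\nabla g_t}\le G$ on $C_t\K$.

\paragraph{Deterministic data:} Suppose that $H_i\succeq\alpha_2H_j$ for all $i,j$, and that $C_1$ is $\sigma$-Hoffman with $\sigma\le\n{C_1}^2$. If the learner keeps $C_1$, the square-root improvement also applies to the conditioning of the data. Run \eqref{eq:rec} once per round with
\[
M_k=M=\frac{H_1}{\n{C_1}^2},\qquad e_k=0,\qquad h_k=\frac{\nabla f_k(x_k)}{\alpha\alpha_2\n{C_1}^2}.
\]
Since $|\nabla f_k(x_k)^\top z|\le G\n{C_kz}\le G\n{C_1}\n z_M/\sqrt{\alpha_2}$, we may take $\Delta=G/(\alpha\alpha_2^{3/2}\n{C_1})$. As in case 1 above, \eqref{eq:qg} holds with $\theta_k=\sigma/\n{C_1}^2$. Moreover, $f_k(x_k)-f_k(u)\le-\alpha\alpha_2\n{C_1}^2\ell_k(u)$. Lemma \ref{lem:track} gives
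\[
\regret_T=O\Big(\frac{G^2}{\alpha\alpha_2^2}\sqrt{\frac{\n{C_1}^2}\sigma}\,\ln T\Big).
\]
For a fixed matrix $C_t=C$, we have $\alpha_2=1$, and \eqref{eq:garber} with $\bar G=G\n C$ has the factor $\n C^2/\sigma$ in place of its square root.

\paragraph{Semi-adversarial data:} Let $C_t=\tilde C_t+\Xi_t$ with $\n{C_t}^2\le L$, where the $\Xi_t$ are i.i.d.\ and centered. Let $V$ be the range of $\Sigma=\E[\Xi_t^\top\Xi_t]$. The matrix $\tilde C_t$ must have its rows in $V$, but it may be chosen after seeing $\hat x_t$. Then $\E_tH_t\succeq\Sigma$, so Theorem \ref{thm:main} applies with $\mu$ the least positive eigenvalue of $\Sigma$ and $\kappa=L/\mu$.

\paragraph{Shifting stochastic data:} Suppose that $\mu P\preceq\E_tH_t\preceq\chi\mu P$ and $\n{C_t}^2\le L$. We may take $\bar G^2=G^2L$ and $\kappa=L/\mu$. For unit vectors $z$ we have $|\E_t\nabla f_t(\hat x_t)^\top z|\le G(\E_t\n{C_tz}^2)^{1/2}$, so we may take $\Gamma^2\le G^2\chi\mu$. Thus
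\[
\regret_T=O\Big(\frac{\chi G^2L}{\alpha\mu\sqrt\theta}\ln T\Big).
\]
If $\theta$ is the best Hoffman constant of $P$, then $\alpha_2\sigma\le\chi\mu\theta$. So the bound \eqref{eq:garber}, with the same $\bar G$, is at least $G^2L\ln T/(2\chi\alpha\mu\theta)$. For bounded $\chi$ we gain a factor of order $1/\sqrt\theta$. This includes the case of one example per round, where $\kappa$ is at least $\dim V$. When $\chi$ is large and $\theta$ is not small, \eqref{eq:garber} can be the better bound.

\section{Lower Bounds}

The lower bounds already hold for least squares with a fixed, perfectly conditioned matrix:
\begin{equation}\label{eq:ls}
f_t(x)=\tfrac12\n{Px-b_t}^2.
\end{equation}
A \textit{$q$-product learner} is a deterministic algorithm that knows $\K$ and all numerical parameters, but not $P$. After playing $\hat x_t$, it receives $f_t(\hat x_t)$ and $\nabla f_t(\hat x_t)$. It may then request $Pz$ for up to $q$ adaptively chosen vectors $z$. Its time and memory are unlimited. OGD with any deterministic step-size rule and ONS are $0$-product learners. Algorithm \ref{alg} is a $1$-product learner.

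\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ with the following property. Let $d=10(q+1)T$, and let $U\subset\R^d$ be a subspace of dimension $d/2$. Let $\K\subset U$ be any convex and compact set, for instance a polytope, that lies between the centered balls of $U$ of radii $1/2$ and $1$. In each case below, for every $q$-product learner there are an orthogonal projector $P$ that is $\theta$-Hoffman with respect to $\K$, and fixed losses \eqref{eq:ls} with $\n{\nabla f_t}\le5$ on $\K$, for which the stated bound holds.
\begin{enumerate}
\item If $\theta\le1/(8(q+2)^2)$ and $T\ge8\theta^{-3/2}$, then $\displaystyle\regret_T\ge\frac{c\ln(\theta^{3/2}T)}{(q+1)\sqrt\theta}$.
\item If $q=0$, $\theta\le1/2$ and $T\ge8\theta^{-3}$, then $\displaystyle\regret_T\ge\frac{c\ln(\theta^3T)}\theta$.
\end{enumerate}
In particular, for large $T$, case 1 with $\theta=4T^{-2/3}$ gives regret $\Omega(T^{1/3}/(q+1))$.
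\end{theorem}

The proof is in the appendix. These instances have $\alpha=\mu=\kappa=1$. Hence case 1 matches both parts of Theorem \ref{thm:main} in their dependence on $\theta$ and $T$, and case 2 matches \eqref{eq:garber}. For the losses \eqref{eq:ls}, a product with $P$ is a difference of two gradients. So a second gradient evaluation per round changes the optimal rate from $\log T/\theta$ to $\log T/\sqrt\theta$.

We have not proved lower bounds for randomized learners or in fixed dimension, and we do not know whether the dependence on $\kappa$ is optimal. The numerical constants in Theorem \ref{thm:main} are large and have not been optimized, and we make no empirical claims.

\appendix
\section{Proof of Theorem \ref{thm:lower}}

We construct $V$ while simulating the learner, in the manner of a resisting oracle \cite{NY}. Case 1 adapts the chain quadratic of \cite{Nesterov}, and the chain delays the learner much as the network does in \cite{Wan}. Doubling epochs supply the logarithm, as in \cite{HK}. Since the learner is deterministic, it behaves in the same way on the finished instance. In this appendix $x_t$ denotes the point played in round $t$, and all other notation is local.

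\paragraph{Common framework.} A \textit{fresh} vector is a unit vector in $U$ or in $U^\perp$ that is orthogonal to all earlier plays, requests and fresh vectors. We will use at most $3(q+1)T$ fresh vectors in each of the two subspaces. There are at most $(q+1)T$ plays and requests, so fresh vectors always exist.

Time is divided into \textit{phases} of $B$ rounds. Each phase chooses some fresh vectors, a subspace $V'$ of their span, and a vector $u'\in U$ in their span. These will satisfy
\begin{equation}\label{eq:gadget}
\n{P_{V'}u'}\le1,\qquad\n{P_{V'}x}^2\ge\theta\n x^2\quad\text{for all }x\in U\text{ in that span},
\end{equation}
where $P_{V'}$ is the orthogonal projector onto $V'$. Let $U_0$ be the subspace of $U$ orthogonal to all fresh vectors. Let $V$ be the orthogonal sum of $U_0$ and all the spaces $V'$. Then $\n{Px}^2\ge\theta\n x^2$ on $U$, so $P$ is $\theta$-Hoffman with respect to $\K$.

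A play or request is orthogonal to all later fresh vectors. Its projections onto $U_0$, and onto the spaces $V'$ of past and future phases, are therefore determined when it is made. Only the current phase needs care.

For $j=j_0,j_0+1,\dots$, \textit{epoch} $j$ consists of $2^j$ phases, where $2^{j_0}\ge1/\theta$. We run as many complete epochs as fit in $T$ rounds. Put $c_j=2^{-j}/8$. The comparator $u$ is the sum of $c_ju'$ over all epochs $j$ and all their phases. Let $z_j$ be the part of this sum that comes from epochs before $j$. By orthogonality and \eqref{eq:gadget},
\begin{equation}\label{eq:tail}
\n{P(u-z_j)}^2\le\sum_{i\ge j}2^ic_i^2\le c_j/4,\qquad\n{z_j}^2\le\n u^2\le\frac{c_{j_0}}{4\theta}\le\frac1{32}.
\end{equation}
In particular, $u\in\K$.

In round $t$ of epoch $j$ we will choose a vector $o_t\in V$ with $\n{o_t}\le\sqrt2$, and an orthogonal projector $Q_t$ with range in $V$. We then set
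\[
p_t=o_t+Q_t(x_t-z_j),\qquad b_t=Px_t-p_t.
\]
The learner receives the gradient $p_t$ and the value $\n{p_t}^2/2$. On $\K$ we have $\n{\nabla f_t}\le\n{p_t}+2\le5$. Expanding the squares gives
\begin{align*}
f_t(x_t)-f_t(u)&=p_t^\top(x_t-u)-\tfrac12\n{P(x_t-u)}^2\\
&=o_t^\top(x_t-u)+\tfrac12\n{Q_t(x_t-z_j)}^2-\tfrac12\n{Q_t(u-z_j)}^2-\tfrac12\n{(P-Q_t)(x_t-u)}^2\\
&\ge o_t^\top(x_t-u)-\n{(P-Q_t)(x_t-z_j)}^2-\n{P(u-z_j)}^2.
\end{align*}
We will ensure that every phase of epoch $j$ satisfies
\begin{equation}\label{eq:phase}
\sum_{t\in\text{phase}}\Big(o_t^\top(x_t-u)-\n{(P-Q_t)(x_t-z_j)}^2\Big)\ge Bc_j/2.
\end{equation}
By \eqref{eq:tail}, each phase then contributes at least $Bc_j/4$ to the regret, and each epoch at least $B/32$. After the last epoch, $P$ and $u$ are fixed. In the remaining rounds we take $b_t=Pu$, which adds non-negative regret. Hence
\begin{equation}\label{eq:count}
\regret_T\ge\frac B{32}\Big\lfloor\log_2\frac T{B2^{j_0}}\Big\rfloor.
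\end{equation}

\paragraph{Case 1.} Let $k=\lfloor(8\theta)^{-1/2}\rfloor\ge q+2$, $B=\lfloor(k-1)/(q+1)\rfloor$ and $j_0=\lceil\log_2(1/\theta)\rceil$. A phase uses fresh vectors $a_1,\dots,a_k\in U$ and $n_0,\dots,n_k\in U^\perp$. This respects the budget, since $k+1\le3B(q+1)$. With $s=1/(2\sqrt k)$, let $V'$ be the span of the orthonormal vectors
\[
l_0=s(a_1-n_1)+\sqrt{1-2s^2}\,n_0,\qquad l_i=\tfrac12(a_i+n_i-a_{i+1}+n_{i+1})\quad(1\le i<k).
\]
Let $R$ be the projector onto the span of $l_1,\dots,l_{k-1}$. For $x\in U$, put $\xi_i=a_i^\top x$. Then $l_0^\top x=s\xi_1$, and $l_i^\top x=(\xi_i-\xi_{i+1})/2$ for $i\ge1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:chain}
s|\xi_i-\xi_1|\le\n{Rx}\qquad(1\le i\le k).
\end{equation}
Consequently,
\[
\sum_i\xi_i^2\le ks^{-2}\big(|l_0^\top x|+\n{Rx}\big)^2\le8k^2\n{P_{V'}x}^2.
\]
The vector $u'=-s^{-1}\sum_ia_i$ has $P_{V'}u'=-l_0$. This proves \eqref{eq:gadget}.

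Choose $n_0,a_1,n_1$ at the start of the phase. After each play or request, choose the next pair $(a_{i+1},n_{i+1})$. The vector just submitted is orthogonal to $l_{i+1},\dots,l_{k-1}$, and $l_0,\dots,l_i$ are now fixed. So its images under $P$ and $R$ are determined. At most $1+B(q+1)\le k$ pairs are needed in this way, and any remaining pairs are chosen at the end of the phase.

The vector $a_k$ is chosen after the last play of the phase, so $a_k^\top x_t=0$ throughout the phase. By \eqref{eq:chain}, $|l_0^\top x_t|\le\n{Rx_t}$. Take $Q_t=P$ and $o_t=l_0+Rx_t/\n{Rx_t}$, omitting the last term if $Rx_t=0$. Then $o_t^\top x_t\ge0$ and $o_t^\top u=-c_j$, which gives \eqref{eq:phase}. Finally, $B=\Omega(1/((q+1)\sqrt\theta))$ and $B2^{j_0}\le2\theta^{-3/2}$, so \eqref{eq:count} proves case 1.

\paragraph{Case 2.} Let $B=\lfloor1/\theta\rfloor-1$ and $j_0=\lceil2\log_2(1/\theta)\rceil$, so that $B^2c_j\le1/8$ in every epoch. At the start of a phase choose a fresh $n_0\in U^\perp$. After the $i$-th play $x_t$ of the phase, choose a fresh $a_i\in U$ and put
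\[
\bar a_i=(a_1+\dots+a_i)/\sqrt i,\qquad\eta_t=\bar a_i^\top x_t.
\]
There are two possibilities.

If $|\eta_t|\le Bc_j$, take $o_t=n_0+a_i$, so that $o_t^\top x_t=0$. Let $Q_t$ project onto the sum of $U_0$, the spaces $V'$ of earlier phases, and the span of the differences of $a_1,\dots,a_i$. The vector $Q_t(x_t-z_j)$ is determined at this time. In both outcomes below, $V'$ contains $n_0+a_1,\dots,n_0+a_i$, and hence their differences. So the range of $Q_t$ lies in $V$. The component of $x_t-z_j$ in the span of the current phase is $\eta_t\bar a_i$ plus a combination of these differences. Therefore
\[
\n{(P-Q_t)(x_t-z_j)}^2\le\eta_t^2\le B^2c_j^2\le c_j/8.
\]

If $|\eta_t|>Bc_j$, we \textit{close} the phase. Set $V'=\mathrm{span}(n_0,a_1,\dots,a_i)$ and $u'=0$, for which \eqref{eq:gadget} is immediate. Take $o_t=\mathrm{sign}(\eta_t)\bar a_i$ in this round and $o_t=0$ in the later rounds of the phase, with $Q_t=P$ in all of them. No further fresh vectors are chosen in this phase. Since $u$ has no component in its span, the sum of $o_t^\top(x_t-u)$ over the phase equals $|\eta_t|>Bc_j$.

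If the phase is never closed, set $V'=\mathrm{span}(n_0+a_1,\dots,n_0+a_B)$ and $u'=-\sum_ia_i$. Then $o_t^\top(x_t-u)=c_j$ in each round. Within the span of the phase, $V'$ is the orthogonal complement of $n_0-\sum_ia_i$. So for $x=\sum_i\xi_ia_i$,
\[
\n{P_{V'}x}^2=\n x^2-\frac{(\sum_i\xi_i)^2}{B+1}\ge\frac{\n x^2}{B+1}\ge\theta\n x^2,\qquad\n{P_{V'}u'}^2=\frac B{B+1}.
\]
This proves \eqref{eq:gadget}.

Whether or not the phase is closed, the left side of \eqref{eq:phase} is at least $Bc_j-Bc_j/8$. Since $B=\Omega(1/\theta)$ and $B2^{j_0}\le2\theta^{-3}$, \eqref{eq:count} proves case 2. \qed

\end{document}
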